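\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\fnorm}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\nuc}[1]{\norm{#1}_{\star}}
\newcommand{\mat}{\operatorname{mat}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Xh}{\widehat{\T X}}
\newcommand{\Ah}{\widehat{\T A}}
\newcommand{\Lh}{\widehat{\T L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

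\title{SeqIPS: Minimax Optimal Tensor Completion\\ with Unknown Propensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data tensors are seldom exactly low rank, and their entries are often missing not at random (MNAR) with unknown propensities.
For a tensor of order $N\ge4$ and side $I$, Yang, Ding, Wu and Udell bounded the squared relative completion error by the sum of the $N$ relative tail energies plus $O(\log I/I)$.
We determine the optimal rate in their model.
Let $\eta^2$ be the mean squared error of the best approximation of a fixed multilinear rank, and let $\delta$ be the normalized effective rank of the tensor that parametrizes the propensities.
For well-conditioned tensors with $\eta$ below a constant, a polynomial-time algorithm attains mean squared error $\eta^2+O(\min\{\eta^2,\delta\}\min\{1,I\delta\})$.
We prove a matching lower bound.
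If the parameter tensor has bounded multilinear rank, the excess over $\eta^2$ is $O(I^{1-N})$, which cannot be improved even when the propensities are known.
The approximation residual is arbitrary and may be correlated with the propensities.
The algorithm corrects inverse propensity weighting with a sequential forecast of this residual, which makes the bias second order in the propensity error.
\end{abstract}

\section{Introduction}

Low rank completion is well understood under uniform sampling.
An incoherent low rank matrix can be recovered exactly and stably \cite{gross,cp}, and a low multilinear rank tensor observed with independent noise can be estimated at a nearly optimal rate \cite{xyz}.
When entries are missing not at random (MNAR), one can estimate the observation probabilities, or propensities, by 1-bit matrix completion \cite{dpbw} and then reweight the data \cite{mc,mwc}.
Yang, Ding, Wu and Udell \cite{tenips} extended this approach to tensors.
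Their algorithm \textsc{TenIPS} applies a higher-order SVD (HOSVD) to the reweighted tensor.
Their main theorem bounds its error for bounded tensors with singular value gaps \cite[Theorem 5]{tenips}.
For a cubical tensor of order $N$, side $I$ and exact multilinear rank $r$, they obtain relative error $O(N\sqrt{r\log I/I})$ \cite[Theorem 4]{tenips}.

Later work gives sharp rates in correctly specified models.
Zhang, Cai, Sun and Zhang \cite{zcsz} treat a mean tensor of exact CP rank, with propensities that are a parametric function of that mean.
Chen, Niu, Xu and Zhu \cite{cnxz} fit coupled low rank models to a matrix and its mask.
Abadie, Agarwal, Dwivedi and Shah \cite{aads} give doubly robust estimates of column averages, with a bias bounded by the product of the outcome and propensity errors.
These rates rely on the departure from low rank being centered noise that is independent of the mask.
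The general theorem of \cite{tenips} needs no such assumption, and we know of no sharper bound in its setting.
An arbitrary residual is also what makes propensities necessary: when the residual vanishes, matrix completion already gives exact recovery without them.

We find the minimax rate for an arbitrary residual.
Our algorithm \textsc{SeqIPS} competes with the best low multilinear rank approximation, with leading constant one (Theorem~\ref{thm:special}).
Its excess error matches a lower bound in the tensor size, the size of the residual and the complexity of the propensities, with no logarithmic gap (Theorem~\ref{thm:lower}).
When the propensity parameters have low multilinear rank, the additive term falls from $\log I/I$ to $I^{1-N}$.

We start from the doubly robust estimator \cite{rrz} with cross-fitting \cite{dml,aads}.
Its bias is second order only if the outcomes can be predicted accurately, and an arbitrary residual cannot be.
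We show that it suffices to predict the residual in spectral norm, and that this can be done entry by entry for every bounded array.
The forecaster uses the random playout potentials of online learning \cite{cbs,rss}, in the manner of defensive forecasting \cite{vts}.
The idea of making prediction errors uncorrelated with a whole class of propensities appears in \cite{kim}.
Our additions are a forecaster whose Euclidean norm is also controlled by that of the residual, its use on tensor slices, and the resulting matching bounds.

Sections~\ref{sec:notation} and~\ref{sec:setting} fix the notation and the model.
Section~\ref{sec:method} presents the algorithm, and Section~\ref{sec:analysis} analyzes it for cubical tensors.
The appendices contain the general theorem and the remaining proofs.

\section{Notations}\label{sec:notation}

\paragraph{Matrices and tensors}
For a matrix, $s_1\ge s_2\ge\cdots$ are the singular values, and $\norm{\cdot}$, $\fnorm{\cdot}$, $\nuc{\cdot}$, $\norm{\cdot}_\infty$ are the spectral, Frobenius, nuclear and entrywise maximum norms.
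The entrywise product is $\odot$.
Tensors have shape $I_1\times\cdots\times I_N$ with $N\ge2$. Put
\[
D=\textstyle\prod_n I_n,\qquad J_n=D/I_n,\qquad I=\max_nI_n,\qquad I_{\min}=\min_nI_n .
\]
As in \cite{tenips} we assume $I_n\le J_n$.
The mode-$n$ unfolding of $\T X$ is $\T X^{(n)}\in\RR^{I_n\times J_n}$.

\paragraph{Ranks and projections}
The set $\MM$ consists of the tensors of multilinear rank at most $(r_1,\dots,r_N)$, and $r=\max_nr_n$.
For symmetric $K\in\RR^{I_n\times I_n}$, $\Top_n(K)$ is the projector onto its $r_n$ leading eigenvectors.
Given projectors $\Pi_1,\dots,\Pi_N$, we write $\Pi\T X=\T X\times_1\Pi_1\cdots\times_N\Pi_N$.
Then $(\Pi\T X)^{(n)}=\Pi_n\T X^{(n)}\Pi_{-n}$, where $\Pi_{-n}$ is the Kronecker product of the other projectors.

\paragraph{Square unfoldings and slices}
The square unfolding $\T X_\square\in\RR^{d_1\times d_2}$, $d_1\le d_2$, divides the modes between rows and columns so that $d_2-d_1$ is smallest.
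Note that $d_2\ge I$.
Each mode-$n$ slice fills a block of whole rows, or of whole columns, of $\T X_\square$.
For $z\in\RR^{J_n}$, let $\mat(z)$ be $z$ arranged as such a block.
Its larger dimension $m_n$ lies in $[I_{\min},d_2]$.
Let $\WW_n\subset\RR^{J_n}$ be the set of Kronecker products of vectors in $[-1,1]^{I_l}$, $l\ne n$. Then
\begin{equation}\label{eq:slices}
\sum_{i}\nuc{\mat(\T X^{(n)}_{i,:})}^2\le\nuc{\T X_\square}^2,
\qquad
\norm{\mat(w\odot z)}\le\norm{\mat(z)}\quad(w\in\WW_n).
\end{equation}
The first bound follows by duality, since stacking blocks $c_iM_i$ with $\norm{M_i}\le1$ and $\sum c_i^2=1$ gives a matrix of norm at most one.
The second holds because $w$ rescales rows and columns by factors in $[-1,1]$.

\paragraph{Concentration}
We use four standard facts.
\begin{enumerate}
\item[\textbf{C1.}] A matrix with dimensions at most $d$ and independent centered entries in $[-1,1]$ has norm at most $7\sqrt d$, except with probability $e^{-d}$. (Apply Hoeffding's inequality on two $\frac14$-nets of size at most $9^d$.)
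\item[\textbf{C2.}] If $Z$ is a sum of independent centered $d\times d'$ matrices of norm at most $L$, and $\norm{\E ZZ^\top},\norm{\E Z^\top Z}\le v$, then $\PP(\norm Z\ge x)\le(d+d')\exp(-\frac{x^2/2}{v+Lx/3})$ \cite[Theorem 1.6.2]{tropp}.
\item[\textbf{C3.}] If $Z$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, and $\E Z\succeq q\,\Id$, then $Z\succeq\frac q2\Id$ except with probability $de^{-q/(8L)}$ \cite[Theorem 5.1.1]{tropp}.
\item[\textbf{C4.}] A convex $L$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by more than $Lx$ with probability at most $e^{-x^2/2}$ \cite[Theorem 6.10]{blm}.
\end{enumerate}

\section{Problem setting}\label{sec:setting}

The data tensor $\T B$ and the parameter tensor $\T A$ are fixed and unknown, and they may be related in any way.
The mask $\Omega$ has independent Bernoulli entries with means $\T P=\sigma(\T A)$, where the link $\sigma$ is known.
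We observe $\Omega$ and $\Omega\odot\T B$. We assume:
\begin{enumerate}
\item[\textbf{A1.}] $\norm{\T A}_\infty\le\alpha$ for a known $\alpha>0$. On $[-\alpha,\alpha]$ the link is twice continuously differentiable, with $0<\sigma<1$ and $\sigma'>0$. We put $p=\sigma(-\alpha)$.
\item[\textbf{A2.}] $\norm{\T B}_\infty\le1$, and $s_{r_n}^2(\T B^{(n)})-s_{r_n+1}^2(\T B^{(n)})\ge gD$ for all $n$, where $g>0$.
\end{enumerate}
The logistic and probit links satisfy A1.
The bound $1$ in A2 is obtained by dividing by a known bound on the entries.
A tensor of exact rank with $\norm{\T B}_\infty=1$, condition number $\kappa$ and spikiness $\alpha_{\rm sp}=\sqrt D/\fnorm{\T B}$ satisfies A2 with $g=(r\kappa^2\alpha_{\rm sp}^2)^{-1}$.
Both $\kappa$ and $\alpha_{\rm sp}$ are treated as constants in the proof of \cite[Theorem 4]{tenips}.
Since $gD\le\fnorm{\T B}^2\le D$, mean squared error and squared relative error agree up to the factor $g$.

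Constants $C,c>0$ depend only on $N,r,g,\alpha,\sigma$ and may change between occurrences.
\emph{With high probability} means with probability at least $1-e^{-cI_{\min}}$.
We assume $I_{\min}\ge C\log D$ throughout, so that polynomially many such events hold together with high probability.

Two quantities govern the error.
The first is the size $\eta$ of the residual,
\[
\eta^2=\min_{\T X\in\MM}\fnorm{\T X-\T B}^2/D .
\]
The tail energies $\tau_n^2=\sum_{j>r_n}s_j^2(\T B^{(n)})$ satisfy $\max_n\tau_n^2\le\eta^2D\le\sum_n\tau_n^2$.
The second is the complexity $\delta$ of the propensities.
For a matrix $A$ with larger dimension $d$, define the effective rank
\[
k(A)=\max\Big\{1,\ \sum_j\min\{1,s_j(A)/\sqrt d\}\Big\},\qquad\text{and put}\quad \delta=k(\T A_\square)/d_1 .
\]
If $\T A_\square$ has rank at most $k\ge1$, then $\delta\le k/d_1$.
Under the assumption $\nuc{\T A_\square}\le\theta\sqrt D$ of \cite{tenips}, we have $\delta\le\max\{1/d_1,\theta/\sqrt{d_1}\}$.
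The optimal excess error will be
\[
R(\eta,\delta)=\min\{\eta^2,\delta\}\cdot\min\{1,I\delta\}.
\]

\section{Methodology}\label{sec:method}

\textsc{SeqIPS} computes pilot estimates, debiases them, and projects the result onto $\MM$.
It is not given $\eta$, $\delta$, $\theta$ or $g$.

For the pilots, give each entry an independent uniform label in $\{1,2,3\}$, and let $\T S_\nu$ be the indicator tensor of label $\nu$.
With $\varphi$ an antiderivative of $\sigma$, solve the convex programs
\begin{align}
\Ah_\nu&\in\operatorname*{argmin}_{\norm\Gamma_\infty\le\alpha}\ \sum_e(\T S_\nu)_e\,[\varphi(\Gamma_e)-\Omega_e\Gamma_e]+14\sqrt{d_2}\,\nuc{\Gamma_\square},\label{eq:pilotA}\\
\widetilde{\T L}_\nu&\in\operatorname*{argmin}_{\T X}\ \nuc{\T X^{(1)}}+\frac{6\sqrt r}{p}\,\fnorm{\T S_\nu\odot\Omega\odot(\T X-\T B)}.\label{eq:pilotB}
\end{align}
Let $\Lh_\nu$ be $\widetilde{\T L}_\nu$ with its entries clipped to $[-1,1]$.
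For the logistic link, \eqref{eq:pilotA} is penalized maximum likelihood.

\begin{algorithm}[t]
\caption{\textsc{Forecast}: prediction in a seminorm}\label{alg:forecast}
\begin{algorithmic}[1]
\Require seminorm $\norm\cdot_\circ$ on $\RR^T$, width $\omega$, sequence $x_1,\dots,x_T\in[-1,1]$
\State Define $\Phi_j(z)=T\,\E\big(\norm{z+2\sum_{l>j}\varepsilon_le_l}_\circ-2\omega\big)_+$, with independent uniform signs $\varepsilon_l$. Set $z\gets0$.
\For{$j=1,\dots,T$}
\If{$\sum_{l<j}x_l^2<1$} $f_j\gets0$ \Comment{idle step}
\Else
\State Compute $\hat\gamma_j$ within $1/(2T)$ of $\gamma_j=[\Phi_j(z+2e_j)-\Phi_j(z-2e_j)]/4$.
\State $f_j\gets\hat\gamma_j$ clipped to $[-1,1]$; \quad $z\gets z+(x_j-f_j)e_j$
\EndIf
\EndFor
\State\Return $f$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Debias}: estimate of a slice, or of a product of two slices}\label{alg:debias}
\begin{algorithmic}[1]
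\Require mode $n$ and a tuple $\mathbf i=(i)$ or $(i,i')$, whose set of distinct elements is $V$. Subscripts $ij$ refer to mode-$n$ unfoldings, and $\T X_{\mathbf ij}=\prod_{i\in\mathbf i}\T X_{ij}$ with multiplicity.
\State For $j\le J_n$, let $\nu(j)$ be the smallest label carried by no entry $(i,j)$ with $i\in V$.
\For{$\nu=1,2,3$, using only the columns $j$ with $\nu(j)=\nu$,}
\State $O_j\gets\prod_{i\in V}\Omega_{ij}$; \quad $\hat\pi_j\gets\prod_{i\in V}\sigma((\Ah_\nu)_{ij})$; \quad $x_j\gets O_j\,(\T B_{\mathbf ij}-(\Lh_\nu)_{\mathbf ij})/\hat\pi_j$
\State $\ell_{ij}\gets(\log\sigma)'((\Ah_\nu)_{ij})/\ell_{\max}$, where $\ell_{\max}=\max_{[-\alpha,\alpha]}(\log\sigma)'$
\State Define $\norm z_\circ=\max_{i\in V}\norm{\mat(\ell_{i,:}\odot z)}$, filling the other columns $j$ with zeros.
\State $F\gets(2/p^2)\cdot\textsc{Forecast}(\norm\cdot_\circ,\ 7\sqrt{m_n},\ p^2x/2)$
\State $\bar B_{\mathbf ij}\gets(\Lh_\nu)_{\mathbf ij}+x_j+(1-O_j/\hat\pi_j)F_j$
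\EndFor
\State\Return $(\bar B_{\mathbf ij})_{j\le J_n}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{SeqIPS}: tensor completion by sequentially corrected inverse propensities}\label{alg:main}
\begin{algorithmic}[1]
\Require $\Omega$, $\Omega\odot\T B$, link $\sigma$, bound $\alpha$, target rank, option HOOI or HOSVD
\State Compute the pilots. For each $n$, let $\bar B_n\in\RR^{I_n\times J_n}$ have rows $\textsc{Debias}(n,(i))$.
\If{the option is HOOI}
\State $\Pi_n\gets\Top_n(\Lh_1^{(n)}\Lh_1^{(n)\top})$ for all $n$
\State Repeat $\lceil\log_2D\rceil$ times: $\Pi_n\gets\Top_n(\bar B_n\Pi_{-n}\bar B_n^\top)$ simultaneously for all $n$.
\Else
\State For $i\le i'$, set $(\widehat G_n)_{ii'}=(\widehat G_n)_{i'i}=\frac1D\sum_j\bar B_{(i,i')j}$ using $\textsc{Debias}(n,(i,i'))$.
\State $\Pi_n\gets\Top_n(\widehat G_n)$ for all $n$
\EndIf
\State\Return $\Xh=\Pi\bar{\T B}$, where $\bar{\T B}^{(1)}=\bar B_1$
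\end{algorithmic}
\end{algorithm}

\textsc{Debias} (Algorithm~\ref{alg:debias}) with $F=0$ is the usual doubly robust estimator.
The correction $F_j$ comes from \textsc{Forecast} (Algorithm~\ref{alg:forecast}).
Given the pilots it depends only on earlier columns, so it preserves the martingale structure of the sampling error.
\textsc{SeqIPS} (Algorithm~\ref{alg:main}) then runs higher-order orthogonal iteration (HOOI) \cite{hooi}.
Its HOSVD option covers large residuals in Appendix~\ref{sec:general}, and estimates Gram matrices from pairs of observed entries as in \cite{lounici,xyz}.

For cubical tensors of odd order we also use a \emph{slicewise variant}.
There $\mat(z)$ is the $m_n\times m_n$ unfolding of a slice, with $m_n=I^{(N-1)/2}$.
The pilot $\Ah_\nu$ for mode $n$ is found by solving \eqref{eq:pilotA} on each unfolded mode-$n$ slice separately, with $m_n$ in place of $d_2$.
The second bound in \eqref{eq:slices} still holds.

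The running time is polynomial in $D$, where as usual we ignore rounding in convex programs and eigendecompositions.
Indeed, each $\gamma_j$ is the mean of a variable in $[-T,T]$ that is easy to sample.
By Hoeffding's inequality, an average of $8D^5$ fresh samples has the required accuracy except with probability $2e^{-D}$.
In the analysis we replace any inaccurate average by $\gamma_j$ itself.
With high probability this changes nothing.

\section{Error analysis}\label{sec:analysis}

We first analyze the pilots and the forecasts, and then state the completion error and its lower bound.

\subsection{Error in pilot estimates}

The two lemmas here adapt standard arguments: restricted strong convexity \cite{nw,dpbw} and inexact dual certificates \cite{gross,cp}.

\begin{lemma}\label{lem:A}
Under A1, with high probability,
$\fnorm{\Ah_\nu-\T A}^2+\sqrt{d_2}\,\nuc{(\Ah_\nu-\T A)_\square}\le Cd_2\,k(\T A_\square)=C\delta D$.
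\end{lemma}

\begin{proof}
Let $A,S,H$ be the square unfoldings of $\T A$, $\T S_\nu$ and $\Ah_\nu-\T A$.
Let $Z_u$ be the supremum of $\sum_e(1-3S_e)\Gamma_e^2$ over $\norm\Gamma_\infty\le2\alpha$ and $\nuc\Gamma\le u$.
Symmetrization, the contraction principle \cite[Chapter 11]{blm} and C1 give $\E Z_u\le Cu\,\E\norm{\varepsilon\odot S}\le Cu\sqrt{d_2}$, where $\varepsilon$ is a random sign matrix.
As a function of $S$, $Z_u$ is convex and $6\alpha u$-Lipschitz.
So by C4, $Z_u\le Cu\sqrt{d_2}$ except with probability $e^{-d_2}$.
A union bound over $u=1,2,4,\dots$ up to $Cd_2^{3/2}$ gives
\begin{equation}\label{eq:rsc}
\fnorm H^2\le3\fnorm{S\odot H}^2+C\sqrt{d_2}\,\nuc H ,
\end{equation}
the case $\nuc H\le1$ being trivial.

Put $\lambda=14\sqrt{d_2}$.
The gradient of the loss at $A$ is $S\odot(\T P-\Omega)_\square$, which has norm at most $\lambda/2$ by C1.
Since $\varphi''\ge c$, optimality gives
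\[
c\fnorm{S\odot H}^2\le\tfrac\lambda2\nuc H+\lambda(\nuc A-\nuc{A+H}).
\]
Split the SVD of $A$ as $A_1+A_2$, where $A_1$ contains the $k_1$ singular values above $\sqrt{d_2}$.
Let $H_\perp$ be the compression of $H$ to the orthogonal complements of the row and column spaces of $A_1$.
Then $\nuc{A_1+H_\perp}=\nuc{A_1}+\nuc{H_\perp}$ and $\nuc{H-H_\perp}\le\sqrt{2k_1}\fnorm H$. Hence
\[
\nuc{A+H}\ge\nuc A+\nuc H-2\sqrt{2k_1}\,\fnorm H-2\nuc{A_2}.
\]
With \eqref{eq:rsc}, the quantity $W=\fnorm H^2+\sqrt{d_2}\nuc H$ therefore satisfies $W\le C(\sqrt{k_1d_2W}+\sqrt{d_2}\nuc{A_2})$.
Thus $W\le Cd_2(k_1+\nuc{A_2}/\sqrt{d_2})\le Cd_2k(A)$.
\end{proof}

\begin{lemma}\label{lem:B}
Under A1 and A2, with high probability, $\fnorm{\Lh_\nu-\T B}^2\le C\eta^2D$.
\end{lemma}

\begin{proof}
Let $B_0=U\Sigma V^\top$ be the rank-$r_1$ truncated SVD of $\T B^{(1)}$.
We have $U=\T B^{(1)}V\Sigma^{-1}$ and $V=\T B^{(1)\top}U\Sigma^{-1}$.
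So by A2, the rows of $U$ and $V$ have squared norm at most $\mu=1/(gI_{\min})$.
The matrix $\Omega'=(\T S_\nu\odot\Omega)^{(1)}$ has independent entries with means $P'_e\ge q:=p/3$.
Put $Y=(\Omega'/P')\odot UV^\top$, so that $\fnorm Y\le\sqrt r/q$.
For a matrix $H$, let $H_\perp=(\Id-UU^\top)H(\Id-VV^\top)$ and $H_\parallel=H-H_\perp$.
With high probability,
\[
\norm{Y-UV^\top}\le\tfrac16\sqrt{q/r},\qquad \fnorm{\Omega'\odot H_\parallel}^2\ge\tfrac q2\fnorm{H_\parallel}^2\quad\text{for all }H.
\]
The first bound is C2 with $L=v=\mu/q$. The second is C3 on the space $\{H_\parallel\}$ with $L=2\mu$.

Take $H=\widetilde{\T L}_\nu^{(1)}-B_0$ and $a=\fnorm{\Omega'\odot H}$.
The second bound gives
\[
\nuc H\le\sqrt{2r}\,\fnorm{H_\parallel}+\nuc{H_\perp}\le3\sqrt{r/q}\,(a+\nuc{H_\perp}).
\]
The subgradient inequality and the first bound then give
\[
\nuc{B_0+H}-\nuc{B_0}\ge\langle UV^\top,H\rangle+\nuc{H_\perp}\ge-\tfrac{\sqrt r}{q}a-\tfrac12(a+\nuc{H_\perp})+\nuc{H_\perp}.
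\]
By optimality in \eqref{eq:pilotB}, the left side is at most $\frac{2\sqrt r}q(2\tau_1-a)$.
Hence $a+\nuc{H_\perp}\le8\sqrt r\,\tau_1/q$, and $\fnorm H\le C\tau_1$.
Finally $\tau_1^2\le\eta^2D$, and clipping only reduces the distance to $\T B$.
\end{proof}

\subsection{Error in forecasts}

\begin{lemma}\label{lem:forecast}
Suppose that $\norm z_\circ\le\norm z_2$ for all $z\in\RR^T$, and that $\PP(\norm\varepsilon_\circ>\omega)\le T^{-3/2}/2$ for a uniform sign vector $\varepsilon$.
Then for every $x\in[-1,1]^T$, the output of \textsc{Forecast} satisfies
\[
\norm{x-f}_\circ\le2\omega+4,\qquad\norm f_2^2\le5\norm x_2^2 .
\]
\end{lemma}

\begin{proof}
The idle steps form an initial segment $1,\dots,j_0$, and $\sum_{l\le j_0}x_l^2<2$.
If $j_0=T$, both claims are immediate.
Otherwise $\norm x_2\ge1$.
By Jensen's inequality, $\Phi_{j_0}(0)\le\Phi_0(0)\le2T^{3/2}\,\PP(\norm\varepsilon_\circ>\omega)\le1$.

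Consider a step $j>j_0$.
The function $s\mapsto\Phi_j(z+se_j)$ is convex, and its values at $\pm2$ have average $\Phi_{j-1}(z)$.
On $[-2,2]$ it therefore lies below $\Phi_{j-1}(z)+\gamma_js$.
Since $f_j$ is the projection of $\hat\gamma_j$ onto $[-1,1]$, we have $(\hat\gamma_j-f_j)(x_j-f_j)\le0$. Thus
\[
\Phi_j(z+(x_j-f_j)e_j)-\Phi_{j-1}(z)\le f_j(x_j-f_j)+\frac1T\le\frac{x_j^2-f_j^2}2+\frac1T .
\]
Summing over $j$, the final $z$ satisfies $T(\norm z_\circ-2\omega)_++\frac12\norm f_2^2\le2+\frac12\norm x_2^2$.
Hence $\norm f_2^2\le4+\norm x_2^2\le5\norm x_2^2$ and $\norm z_\circ\le2\omega+\frac52$.
The idle steps add at most $\sqrt2$ to the seminorm.
\end{proof}

The lemma applies inside \textsc{Debias}: there $|x_j|\le2/p^2$ and $0\le\ell_{ij}\le1$, and C1 gives $\PP(\norm\varepsilon_\circ>7\sqrt{m_n})\le2e^{-m_n}\le D^{-3/2}/2$.

\subsection{Error in tensor completion: special case}

We state the cubical case here.
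Theorem~\ref{thm:general} in Appendix~\ref{sec:general} covers all shapes and all sizes of the residual.

\begin{theorem}\label{thm:special}
Let $I_n=I\ge C$ and $r_n=r$ for all $n$.
Assume A1, A2 and $\eta\le c$, and run \textsc{SeqIPS} with the HOOI option.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-cI}$,
\[
\frac{\fnorm{\Xh-\T B}^2}{D}\le\eta^2+C\min\{\eta^2,\delta\}\min\{1,I\delta\}.
\]
\item[(b)] Suppose that $\T A$ has multilinear rank at most $(r_A,\dots,r_A)$, and use the slicewise variant if $N$ is odd.
With constants that may also depend on $r_A$, with probability at least $1-e^{-cI}$,
\[
\frac{\fnorm{\Xh-\T B}^2}{D}\le\eta^2+C\min\big\{\eta^2I^{-\lfloor(N-1)/2\rfloor},\ I^{1-N}\big\}.
\]
\end{enumerate}
In both parts, the term added to $\eta^2$ also bounds $\fnorm{\Xh-\T L}^2/D$, where $\T L$ is the best approximation of $\T B$ in $\MM$.
\end{theorem}

\begin{table}[t]
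\centering
\caption{Bounds on $\fnorm{\Xh-\T B}^2/D$, as a benchmark plus an additive term, for fixed $\eta>0$, $\theta$ and $r_A$. The last two rows are optimal by Theorem~\ref{thm:lower}.}\label{tab:rates}
\begin{tabular}{lllll}
\toprule
&benchmark&$N=3$&$N=4,5$&$N\ge6$\\
\midrule
\textsc{TenIPS} \cite[Theorem 5]{tenips}, either model&$\sum_n\tau_n^2/D$&$I^{-1/2}$&$I^{-1}\log I$&$I^{-1}\log I$\\
\textsc{SeqIPS}, $\nuc{\T A_\square}\le\theta\sqrt D$&$\eta^2$&$I^{-1/2}$&$I^{-1}$&$I^{1-\lfloor N/2\rfloor}$\\
\textsc{SeqIPS}, $\T A$ of multilinear rank $r_A$&$\eta^2$&$I^{-2}$&$I^{1-N}$&$I^{1-N}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} compares these bounds with that of \textsc{TenIPS}, whose benchmark can be close to $N\eta^2$.
Our additive term also shrinks with $\eta$.
If $I\delta\to0$ in (a), or $N\ge3$ in (b), the error is $1+o(1)$ times the best possible error with a fully observed tensor.
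At $\eta=0$, the setting of \cite[Theorem 4]{tenips}, recovery is exact; this endpoint by itself is a known consequence of matrix completion.
The rate in (b) is the one obtained in \cite{xyz}, up to a logarithm, for uniform sampling and independent noise.
It needs no lower bound on the singular values of $\T A$.

\begin{proof}[Proof sketch (complete proof in Appendix~\ref{sec:proofs})]
Consider a weighted sum over one slice.
The error of \textsc{Debias} is a martingale plus a bias.
Let $\Delta=\T A-\Ah_\nu$ on that slice.
Up to terms quadratic in $\Delta$, the bias is the inner product of $\Delta$ with a reweighting of $x-F$.
Lemma~\ref{lem:forecast} lets us bound this product in two ways.
Cauchy--Schwarz gives a bound proportional to the residual.
Duality of the nuclear and spectral norms gives $C\sqrt{d_2}\nuc{\mat(\Delta)}$, which Lemma~\ref{lem:A} controls at the same order as the quadratic terms.
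Summing over slices gives $R(\eta,\delta)$, uniformly over bounded rank-one weights.
Each HOOI step therefore agrees with a step on the full tensor up to $C\sqrt R$, and the latter step is a contraction toward the best approximation.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $I_n=I\ge C$, $r_n=r$, $g\le2^{-N-3}r^{-2}$ and $\eta_0\in(0,1]$.
Let $\Xh$ be any estimator with values in $\MM$, possibly randomized.
\begin{enumerate}
\item[(a)] For each integer $1\le k\le d_1$ there are $\T A,\T B$ satisfying A1, A2, $\eta\le\eta_0$, $\operatorname{rank}\T A_\square\le k$ and $\nuc{\T A_\square}\le k\sqrt{d_2}$ for which, with probability at least $1/3$,
\[
\fnorm{\Xh-\T B}^2/D\ge\eta^2+c\,R(\eta_0,k/d_1).
\]
\item[(b)] Suppose it is known that $\T A=0$. There is $\T B$ satisfying A2 and $\eta\le\eta_0$ for which, with probability at least $1/3$, $\fnorm{\Xh-\T B}^2/D\ge\eta^2+c\,\eta_0^2I^{1-N}$.
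\end{enumerate}
For estimators with arbitrary values, the terms added to $\eta^2$ are lower bounds for $\fnorm{\Xh-\T L}^2/D$ in the same sense.
\end{theorem}

Taking $k=\lfloor\theta\sqrt{d_1}\rfloor$ shows that Theorem~\ref{thm:special}(a) is optimal over the nuclear norm ball of \cite{tenips}, for every $\theta\in[d_1^{-1/2},d_1^{1/2}]$.
Part (b) shows that Theorem~\ref{thm:special}(b) is optimal for a residual of constant size.
The proof is in Appendix~\ref{sec:lowerproof}.

\section{Conclusion}

For well-conditioned tensors near a fixed multilinear rank, the minimax excess error of MNAR completion is $\min\{\eta^2,\delta\}\min\{1,I\delta\}$.
If the propensity parameters have bounded multilinear rank and the residual has constant size, not knowing them costs only a constant factor.

We have not optimized the dependence on $N$, $r$, $g$ or the smallest propensity, and our comparisons hold these fixed.
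We ask slightly more smoothness of the link than \cite{tenips}, and we use a known bound on the entries.
The running time of \textsc{Forecast} is a polynomial of high degree, and we report no experiments.
A fast forecaster, and the sharp rate for vanishing propensities, remain open.

\appendix

\section{Error in tensor completion: general case}\label{sec:general}

Let $G_n=\T B^{(n)}\T B^{(n)\top}/D$.
The truncated HOSVD of the full tensor is $\T H=\T B\times_1\Top_1(G_1)\cdots\times_N\Top_N(G_N)$.

\begin{theorem}\label{thm:general}
Assume A1, A2 and $I_{\min}\ge C\log D$, and put $R=R(\eta,\delta)$.
\begin{enumerate}
\item[(a)] If $\eta\le c$, then $\T B$ has a unique best approximation $\T L\in\MM$. With high probability, the HOOI option gives
\[
\fnorm{\Xh-\T L}^2\le CDR,\qquad\fnorm{\Xh-\T B}^2\le\fnorm{\T L-\T B}^2+CDR .
\]
\item[(b)] For any $\eta$ and any $t\ge1$, put $R_t=R+t\eta^2I/D$. With probability at least $1-e^{-t}-e^{-cI_{\min}}$, the HOSVD option gives
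\[
\fnorm{\Xh-\T H}^2\le CDR_t,\qquad\fnorm{\Xh-\T B}^2\le\sum_n\tau_n^2+CDR_t .
\]
\end{enumerate}
\end{theorem}

The last inequality has the form of \cite[Theorem 5]{tenips}, with $R_t$ in place of $\theta/\sqrt{d_1}+\log D/I_{\min}$.

\section{Proof for Theorems~\ref{thm:special} and~\ref{thm:general}}\label{sec:proofs}

\subsection{Error in the debiased estimates}

We isolate the property of the propensity pilots that the proof uses.
For a mode $n$ and a label $\nu$, put
\[
\Delta=(\T A-\Ah_\nu)^{(n)},\qquad a_i=\norm{\Delta_{i,:}}_2^2,\qquad v_i=a_i+\sqrt{m_n}\,\nuc{\mat(\Delta_{i,:})}.
\]
Suppose that $\beta_1\in[I^2/D,1]$ and $\beta_2\ge I/D$ satisfy, with high probability and for all $n$ and $\nu$,
\begin{equation}\label{eq:beta}
\max_ia_i\le C\beta_1J_n,\qquad\min\Big\{\frac1D\sum_ia_i,\ \frac1{J_nD}\sum_iv_i^2\Big\}\le C\beta_2 .
\end{equation}
We prove Theorem~\ref{thm:general} with $R=\min\{\beta_1\eta^2,\beta_2\}$ for any such pair.
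Note that $\eta^2/D\le R\le\eta^2$.

The pair $\beta_1=\min\{1,I\delta\}$, $\beta_2=\delta\beta_1$ is admissible and gives $R=R(\eta,\delta)$.
Indeed $a_i\le4\alpha^2J_n$, while Lemma~\ref{lem:A} and \eqref{eq:slices} give $\sum_ia_i\le C\delta D$ and $\sum_iv_i^2\le C\delta^2D^2$.
The lower bounds on $\beta_1$ and $\beta_2$ follow from $\delta\ge1/d_1$, $d_2\ge I$ and $\max\{I^2,d_1^2\}\le D$.

\begin{lemma}\label{lem:debias}
Let $\err_n=\max_{w\in\WW_n}\norm{(\bar B_n-\T B^{(n)})w}_2/\sqrt{J_nD}$.
With high probability, $\err_n^2\le CR$ for all $n$.
With probability at least $1-e^{-t}-e^{-cI_{\min}}$, also $\fnorm{\widehat G_n-G_n}^2\le CR_t$ for all $n$.
\end{lemma}

\begin{proof}
Fix $n$.
By the triangle inequality it suffices to fix $\nu$ and to sum only over the columns with $\nu(j)=\nu$.
Condition on the labels, on the mask entries with label $\nu$, and on the random bits of \textsc{Forecast}.
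This fixes the pilots with index $\nu$, and we may assume that they satisfy \eqref{eq:beta} and Lemma~\ref{lem:B}.
Put $\rho_i=\norm{(\T B-\Lh_\nu)^{(n)}_{i,:}}_2$, so that $\sum_i\rho_i^2\le C\eta^2D$ and $\rho_i^2\le4J_n$.

For a tuple $\mathbf i$, the $O_j$ are now independent with means $\pi_j=\prod_{i\in V}\T P_{ij}$.
Let $y_j=\T B_{\mathbf ij}-(\Lh_\nu)_{\mathbf ij}$ and $b_j=\pi_j/\hat\pi_j-1$. These numbers are fixed and bounded by $C$.
Substituting $x_j=O_jy_j/\hat\pi_j$ verifies the identity
\[
\bar B_{\mathbf ij}-\T B_{\mathbf ij}=\Big(\frac{O_j}{\hat\pi_j}-1\Big)(y_j-F_j)
=\underbrace{\frac{O_j-\pi_j}{\hat\pi_j}\big((1-b_j)y_j-F_j\big)}_{\xi_j}
+\underbrace{b_j(x_j-F_j)-b_j^2y_j}_{\zeta_j}.
\]
By Lemma~\ref{lem:forecast}, every outcome satisfies
\begin{equation}\label{eq:sure}
\norm x_2^2+\norm F_2^2\le C\norm y_2^2\le C\sum_{i\in V}\rho_i^2,\qquad\norm{x-F}_\circ\le C\sqrt{m_n}.
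\end{equation}

\emph{Bias.}
Taylor's theorem and A1 give
\[
|b_j|\le C\sum_{i\in V}|\Delta_{ij}|,\qquad\Big|b_j-\ell_{\max}\sum_{i\in V}\ell_{ij}\Delta_{ij}\Big|\le C\sum_{i\in V}\Delta_{ij}^2 .
\]
Let $w\in\WW_n$.
The first estimate, Cauchy--Schwarz and \eqref{eq:sure} give $\langle w,\zeta\rangle^2\le C(\sum_{i\in V}a_i)(\sum_{i\in V}\rho_i^2)$.
Next, by duality, \eqref{eq:slices} and \eqref{eq:sure},
\[
\Big|\sum_jw_j\ell_{ij}\Delta_{ij}(x_j-F_j)\Big|\le\nuc{\mat(\Delta_{i,:})}\,\norm{x-F}_\circ\le Cv_i\qquad(i\in V).
\]
With the second estimate this gives $|\langle w,\zeta\rangle|\le C\sum_{i\in V}v_i$.
Hence $\langle w,\zeta\rangle^2\le C\sum_{i\in V}\phi_i$ for each of the three choices
\[
\phi_i=\beta_1J_n\rho_i^2,\qquad\phi_i=J_na_i,\qquad\phi_i=v_i^2 .
\]
Summing over single indices, the bias contributes at most $C\sum_i\phi_i/(J_nD)$ to $\err_n^2$.
Summing over pairs with $w=\mathbf1$, it contributes at most $CI_n\sum_i\phi_i/D^2$ to $\fnorm{\widehat G_n-G_n}^2$, which is the same quantity.
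By \eqref{eq:beta}, the best of the three choices gives $CR$.

\emph{Martingale.}
We have $\xi_j=(O_j-\pi_j)u_j$, where $u_j$ depends only on earlier columns.
By \eqref{eq:sure}, $\sum_ju_j^2\le C\sum_{i\in V}\rho_i^2$ always.
By Hoeffding's lemma, $\exp(\lambda\sum_{j\le l}w_j\xi_j-\lambda^2\sum_{j\le l}u_j^2/8)$ is a supermartingale for every real $\lambda$.
So $M_{\mathbf i}(w)=\langle w,\xi\rangle$ is sub-Gaussian, and with the convention $0/0=0$,
\begin{equation}\label{eq:subg}
\E\exp\Big(M_{\mathbf i}(w)^2\Big/C\sum_{i\in V}\rho_i^2\Big)\le2 .
\end{equation}
For single indices these variables are independent, so $\E\exp(\sum_iM_i(w)^2/C\max_i\rho_i^2)\le2^{I_n}$.
The sum $\sum_iM_i(w)^2$ is convex in each factor of $w$.
Its maximum is therefore attained at one of at most $2^{NI}$ products of sign vectors.
By Markov's inequality and a union bound, with probability at least $1-e^{-I}$,
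\[
\max_{w\in\WW_n}\frac{\sum_iM_i(w)^2}{J_nD}\le\frac{CI\max_i\rho_i^2}{J_nD}\le C\min\Big\{\frac{\eta^2I^2}D,\frac ID\Big\}\le CR .
\]
For pairs, \eqref{eq:subg} and convexity of the exponential give $\E\exp(\sum_{i\le i'}M_{(i,i')}(\mathbf1)^2/CI_n\sum_i\rho_i^2)\le2$.
So the martingale contributes at most $Ct\eta^2I/D$ to $\fnorm{\widehat G_n-G_n}^2$, except with probability $e^{-t}/(3N)$.
A union bound over $n$ and $\nu$ finishes the proof.
\end{proof}

\subsection{Perturbation bounds}

All outputs of \textsc{Debias} are bounded in absolute value by a constant $C_1\ge1$.
Call a projector in mode $n$ \emph{flat} if its range has an orthonormal basis with entries at most $16C_1^2/(g\sqrt{I_n})$ in absolute value.
Part (i) below is the curvature lemma of \cite{vl}.

\begin{lemma}\label{lem:pert}
Let $K,\widehat K\in\RR^{I_n\times I_n}$ be symmetric, with $\Pi'=\Top_n(K)$ and $\widehat\Pi=\Top_n(\widehat K)$.
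\begin{enumerate}
\item[(i)] If $\lambda_{r_n}(K)-\lambda_{r_n+1}(K)\ge\gamma>0$, then $\fnorm{\widehat\Pi-\Pi'}\le2\fnorm{\widehat K-K}/\gamma$ and $\langle K,\Pi'-\widehat\Pi\rangle\le2\fnorm{\widehat K-K}^2/\gamma$.
\item[(ii)] If $\norm{\widehat K}_\infty\le C_1^2/I_n$ and $\lambda_{r_n}(\widehat K)\ge g/16$, then $\widehat\Pi$ is flat.
\item[(iii)] If the rank-$r_l$ projectors $\Pi_l$, $l\ne n$, are flat, then $\fnorm{(\bar B_n-\T B^{(n)})\Pi_{-n}}\le C\sqrt D\,\err_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Expanding in an eigenbasis of $K$ gives $\frac\gamma2\fnorm{\widehat\Pi-\Pi'}^2\le\langle K,\Pi'-\widehat\Pi\rangle$.
The right side is at most $\langle K-\widehat K,\Pi'-\widehat\Pi\rangle$, and Cauchy--Schwarz gives both claims.
(ii) A unit eigenvector with eigenvalue $\lambda>0$ has $i$th entry at most $\norm{\widehat K_{i,:}}_2/\lambda$ in absolute value.
(iii) The range of $\Pi_{-n}$ has an orthonormal basis of at most $r^{N-1}$ vectors in $CJ_n^{-1/2}\WW_n$.
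\end{proof}

For $\T L\in\MM$, let $\Pi^\star_n$ project onto the column space of $\T L^{(n)}$.
Let $\TT_{\T L}$ be the span of all tensors of the forms $\Pi^\star\T Y$ and $\T L\times_nM$.
Its dimension is at most $r^N+NrI$.
The next lemma is a version of a known curvature bound for $\MM$ \cite{kl}.

\begin{lemma}\label{lem:curv}
(i) Suppose that $\T L\in\MM$, $\fnorm{\T L}\le\sqrt D$ and $s_{r_n}(\T L^{(n)})\ge\sqrt{gD}/2$ for all $n$.
Then every $\T X\in\MM$ satisfies $\operatorname{dist}(\T X-\T L,\TT_{\T L})\le C\fnorm{\T X-\T L}^2/\sqrt D$.

(ii) Assume A2 and $\eta\le c$, and let $\T L$ be a best approximation of $\T B$ in $\MM$.
Then $\T L$ satisfies the hypotheses of (i), $\T L=\Pi^\star\T B$, and $(\T B-\T L)^{(n)}\T L^{(n)\top}=0$.
Moreover, for all $\T X\in\MM$,
\begin{equation}\label{eq:growth}
\tfrac12\fnorm{\T X-\T L}^2\le\fnorm{\T X-\T B}^2-\eta^2D\le\tfrac32\fnorm{\T X-\T L}^2 .
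\end{equation}
In particular, $\T L$ is unique.
\end{lemma}

\begin{proof}
(i) Put $\epsilon=\fnorm{\T X-\T L}/\sqrt D$. The claim is trivial if $\epsilon>\sqrt g/4$.
Otherwise $s_{r_n}(\Pi_n^\star\T X^{(n)})\ge\sqrt{gD}/4$, so $\Pi^\star_n\T X^{(n)}$ and $\T X^{(n)}$ have the same row space. Therefore
\[
\T X^{(n)}=(\Id+M_n)\Pi_n^\star\T X^{(n)},\qquad M_n=(\Id-\Pi_n^\star)\T X^{(n)}(\Pi_n^\star\T X^{(n)})^\dagger,\qquad\norm{M_n}\le4\epsilon/\sqrt g .
\]
Applying this in every mode gives
\[
\T X=\big(\T L+\Pi^\star(\T X-\T L)\big)\times_1(\Id+M_1)\cdots\times_N(\Id+M_N).
\]
In the expansion of this product, the first-order terms lie in $\TT_{\T L}$.
The higher-order terms have total norm at most $C\epsilon^2\sqrt D$.

(ii) The lines $\T L+s\,\Pi^\star\T Y$ and $\T L\times_n(\Id+sM)$, $s\in\RR$, lie in $\MM$.
So $\T B-\T L$ is orthogonal to $\TT_{\T L}$.
This gives the two identities and $\fnorm{\T L}\le\sqrt D$.
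Weyl's inequality gives $s_{r_n}(\T L^{(n)})\ge(\sqrt g-\eta)\sqrt D$.
By (i), $|\langle\T B-\T L,\T X-\T L\rangle|\le C\eta\fnorm{\T X-\T L}^2$, and \eqref{eq:growth} follows by expanding the square.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:general}, the general case}

\paragraph{Part (a)}
Work on the high probability events of Lemmas~\ref{lem:B} and~\ref{lem:debias}.
Let $\T L$ and $\Pi^\star$ be as in Lemma~\ref{lem:curv}(ii).
For the current projectors put $d=\max_n\fnorm{\Pi_n-\Pi_n^\star}$.
We show by induction that they are flat and that $d\le C_2\eta$, for a large constant $C_2$.
The bound $c$ on $\eta$ is chosen after $C_2$.

At the start, $\Lh_1^{(n)}\Lh_1^{(n)\top}/D$ has entries at most $1/I_n$.
It is within Frobenius distance $C\eta$ of $\T L^{(n)}\T L^{(n)\top}/D$, whose eigenvalue gap is at least $g/4$.
Lemma~\ref{lem:pert}(i) and (ii) give the claim.

For the induction step, put $K=\T B^{(n)}\Pi_{-n}\T B^{(n)\top}/D$, $E=(\T B-\T L)^{(n)}$ and $\Pi^\perp=\Id-\Pi_n^\star$.
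We have $\norm{\Pi_{-n}-\Pi^\star_{-n}}\le Nd$ and $\Pi^\perp\T B^{(n)}=\Pi^\perp E$.
Lemma~\ref{lem:curv}(ii) gives $\Pi_n^\star\T B^{(n)}\Pi^\star_{-n}=\T L^{(n)}$ and $E\T L^{(n)\top}=0$. Hence
\begin{gather*}
\fnorm{\Pi^\perp K\Pi_n^\star}=\fnorm{\Pi^\perp E(\Pi_{-n}-\Pi^\star_{-n})\T B^{(n)\top}\Pi_n^\star}/D\le N\eta d,\\
\norm{\Pi^\perp K\Pi^\perp}\le\eta^2\le g/16,\qquad\lambda_{r_n}(\Pi_n^\star K\Pi_n^\star)\ge(\sqrt g/2-Nd)^2\ge g/8 .
\end{gather*}
So $K_0=\Pi_n^\star K\Pi_n^\star+\Pi^\perp K\Pi^\perp$ has $\Top_n(K_0)=\Pi_n^\star$ and gap at least $g/16$.

The algorithm uses $\widehat K=\bar B_n\Pi_{-n}\bar B_n^\top/D$, whose entries are at most $C_1^2/I_n$ in absolute value.
By Lemma~\ref{lem:pert}(iii) and $\fnorm{\bar B_n}\le C_1\sqrt D$, we have $\fnorm{\widehat K-K}\le C\sqrt R$. Thus
\[
\fnorm{\widehat K-K_0}\le2N\eta d+C\sqrt R\le g/16 .
\]
By Lemma~\ref{lem:pert}(i) and (ii), the new projectors are flat, and their distance is at most $d/2+C_3\sqrt R$.
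The constant $C_3$ does not depend on $C_2$.
Since $\sqrt R\le\eta$, taking $C_2\ge2C_3$ closes the induction.

After $\lceil\log_2D\rceil$ rounds, $d\le C_2\eta/D+2C_3\sqrt R\le C\sqrt R$.
Using Lemma~\ref{lem:pert}(iii) in mode $1$,
\[
\fnorm{\Xh-\T L}\le\fnorm{\Pi(\bar{\T B}-\T B)}+\fnorm{\Pi\T B-\Pi^\star\T B}\le(C\,\err_1+Nd)\sqrt D\le C\sqrt{DR}.
\]
The second inequality of (a) follows from \eqref{eq:growth}.

\paragraph{Part (b)}
Work on both events of Lemma~\ref{lem:debias}.
We first check that $\fnorm{\Pi(\bar{\T B}-\T B)}^2\le CDR_t$.
If $\fnorm{\widehat G_n-G_n}\le g/2$ for all $n$, this follows from Lemma~\ref{lem:pert}(ii) and (iii).
Otherwise $R_t\ge c$, and it follows from $\norm{\bar{\T B}}_\infty\le C_1$.

By Lemma~\ref{lem:pert}(i),
\[
\fnorm{\Pi\T B-\T H}\le\sqrt D\sum_n\norm{\Pi_n-\Top_n(G_n)}\le C\sqrt{DR_t},
\]
which proves the first inequality.
The modewise projections are commuting orthogonal projections on the space of tensors. Therefore
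\[
\fnorm{\T B-\Pi\T B}^2\le\sum_n\fnorm{(\Id-\Pi_n)\T B^{(n)}}^2=\sum_n\tau_n^2+D\sum_n\langle G_n,\Top_n(G_n)-\Pi_n\rangle\le\sum_n\tau_n^2+CDR_t .
\]
The second inequality follows from $\fnorm{\Xh-\T B}^2=\fnorm{\Pi(\bar{\T B}-\T B)}^2+\fnorm{\T B-\Pi\T B}^2$. \qed

\subsection{Proof for Theorem~\ref{thm:special}, the special case}

Part (a) is Theorem~\ref{thm:general}(a) for cubical tensors.

In part (b) with $N$ even, $d_1=I^{N/2}$ and $\operatorname{rank}\T A_\square\le r_A^{N/2}$.
So $\delta\le CI^{-N/2}$, and the claim follows from $R(\eta,\delta)\le\min\{\eta^2I\delta,I\delta^2\}$.

With $N$ odd, put $J=I^{N-1}$.
Each unfolded slice of $\T A$ is a $\sqrt J\times\sqrt J$ matrix of rank at most $r_A^{(N-1)/2}$, and $\sqrt J\ge I$.
Applying Lemma~\ref{lem:A} to every slice gives $a_i\le v_i\le C\sqrt J$ with high probability.
So \eqref{eq:beta} holds with $\beta_1=J^{-1/2}\ge I^2/D$ and $\beta_2=1/J=I/D$.
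The proof of Theorem~\ref{thm:general}(a) then gives the claim with $R=\min\{\eta^2J^{-1/2},1/J\}$. \qed

\section{Proof for Theorem~\ref{thm:lower}}\label{sec:lowerproof}

We construct two random tensors that produce the same data but have distant best approximations.
Hiding a shift in the mean by correlating outcomes with propensities is a classical device \cite{rr}.
It suffices to treat $g=2^{-N-3}r^{-2}$. Put $J=I^{N-1}$.

\paragraph{Construction}
Let $u_l(i)=\cos(\pi(l-1)(i-\frac12)/I)$ for $l\le r$.
These vectors are orthogonal, with $u_1=\mathbf1$ and $\norm{u_l}_2^2\ge I/2$.
The tensor $\T L_0=\frac1{2r}\sum_lu_l^{\otimes N}$ satisfies
\[
\norm{\T L_0}_\infty\le\tfrac12,\qquad s_r^2(\T L_0^{(n)})\ge2gD,\qquad\T L_0^{(1)\top}\mathbf1=\tfrac I{2r}\mathbf1 .
\]
Choose a support consisting of $H$ entries in each of $K$ mode-$1$ slices.
Choose an amplitude $h\le c_1$ with $h^2KH\le c_1^2\eta_0^2D$, where $c_1$ is a small constant.
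Put $\T B=\T L_0+h\varepsilon$, where $\varepsilon$ has entries $\pm1$ on the support and vanishes elsewhere.
Every such $\T B$ has $\eta\le c_1\eta_0$, and it satisfies A2 by Weyl's inequality.

Let $p_0=\sigma(0)$.
Let $b\ge0$ be small enough that both values $p_0/(1\pm b)$ are attained by $\sigma$ on $[-\min\{1,\alpha\},\min\{1,\alpha\}]$.
In the two models $\pm$, the signs are independent, with
\[
\PP(\varepsilon_e=s)=\frac{1\pm bs}2,\qquad\T P_e=\frac{p_0}{1\pm b\varepsilon_e}.
\]
Thus $\T A$ vanishes off the support, and $\norm{\T A}_\infty\le\min\{1,\alpha\}$.
On the support,
\[
\PP(\Omega_e=1,\varepsilon_e=s)=\frac{p_0}2,\qquad\PP(\Omega_e=0,\varepsilon_e=s)=\frac{1\pm bs-p_0}2 .
\]
Flipping all unobserved signs therefore turns model $+$ into model $-$ without changing the data.
Draw $(\T B,\Omega)$ from model $+$, put $\T Z=h\varepsilon\odot(1-\Omega)$, and let $\T B'=\T B-2\T Z$ be the flipped tensor.

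\paragraph{Separation}
Let $\T L$ and $\T L'$ be the best approximations of $\T B$ and $\T B'$.
Write $B,B',L,L',L_0,Z$ for mode-$1$ unfoldings.
By Lemma~\ref{lem:curv}(ii), $(B-L)L^\top=(B'-L')L'^\top=0$. So
\[
2ZL^\top=(L-L')L^\top-(B'-L')(L-L')^\top,
\]
and hence $\fnorm{ZL^\top}\le\sqrt D\,\fnorm{L-L'}$.

Let $W$ be the norm of the projection of $h\varepsilon$ onto $\TT_{\T L_0}$.
Optimality of $\T L$ and Lemma~\ref{lem:curv}(i) give
\[
\fnorm{L-L_0}^2\le2\langle h\varepsilon,\T L-\T L_0\rangle\le2W\fnorm{L-L_0}+Cc_1\fnorm{L-L_0}^2,
\]
so $\fnorm{L-L_0}\le4W$.
Also $\fnorm{ZL_0^\top}\ge\norm{ZL_0^\top\mathbf1}_2/\sqrt I$. Together these give
\begin{equation}\label{eq:sep}
\sqrt D\,\fnorm{\T L-\T L'}\ge\frac{\sqrt I}{2r}\norm{Z\mathbf1}_2-4h\sqrt{KH}\,W .
\end{equation}

\paragraph{Part (a)}
Fix an admissible constant $b>0$, and put $\delta_0=k/d_1$.
By symmetry we may assume that mode $1$ is a row mode of the square unfolding, so each of its slices fills $d_1/I$ rows.
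If $k\le d_1/I$, let the support be $k$ rows of one slice.
Otherwise let it be $\lfloor kI/d_1\rfloor$ whole slices.
In both cases $\T A_\square$ has at most $k$ nonzero rows, which gives the stated bounds on its rank and nuclear norm. Moreover
\[
\delta_0D/2\le KH\le\delta_0D,\qquad H=J\min\{1,I\delta_0\}\ge I .
\]
Take $h=c_1\min\{1,\eta_0/\sqrt{\delta_0}\}$.
The entries of $Z$ on the support are independent, with mean $hb$ and variance at most $h^2$.
By Chebyshev's inequality, their sum is at least $hbKH/2$ with probability at least $2/3$.
On that event $\norm{Z\mathbf1}_2\ge hbH\sqrt K/2$.
Since $W\le h\sqrt{KH}$ and $K\le I$, the last term of \eqref{eq:sep} is at most $4c_1hH\sqrt{IK}$.
For small $c_1$ we obtain
\[
\fnorm{\T L-\T L'}^2\ge c\,h^2KH\cdot H/J\ge c\,D\,R(\eta_0,\delta_0).
\]

\paragraph{Part (b)}
Take $b=0$, $K=I$, $H=J$ and $h=c_1\eta_0$, so that $\T A=0$.
The coordinates of $Z\mathbf1$ are independent, with second moment $(1-p_0)h^2J$ and fourth moment at most $3h^4J^2$.
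Also $\E W^2=h^2\dim\TT_{\T L_0}\le Ch^2I$.
By the inequalities of Chebyshev and Markov, with probability at least $2/3$ we have both $\norm{Z\mathbf1}_2^2\ge(1-p_0)h^2D/2$ and $W\le Ch\sqrt I$.
For small $c_1$, \eqref{eq:sep} then gives $\fnorm{\T L-\T L'}^2\ge ch^2I\ge cD\eta_0^2I^{1-N}$.

\paragraph{Completion of the proof}
In both parts, the estimator returns the same $\Xh$ for $\T B$ and $\T B'$.
It is therefore at distance at least $\frac12\fnorm{\T L-\T L'}$ from one of $\T L$ and $\T L'$.
So in one of the two models, its distance from the best approximation has the claimed size with probability at least $1/3$.
By averaging, the same holds for some fixed value of the signs, which fixes $\T A$ and $\T B$.
For $\Xh\in\MM$, the left inequality of \eqref{eq:growth} converts this distance into the claimed excess error. \qed

\end{document}
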